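# A DIRECT PROOF OF THE CORRECTED STRICT DUALITY THEOREM IN QUASIDIFFERENTIABLE VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Tran Quoc Chien's strict duality theorem concerns quasidifferentiable vector programs on a Banach space with pseudoconcave Lagrangians, a Slater point and a regular, locally solvable cone constraint. A short self-contained proof is given, in which one separation argument is applied twice. Two corrections are made to the printed statement: a sign in the regularity condition is reversed, and the space in which that condition is imposed is assumed barrelled. Examples show that the theorem is false if either correction is omitted.

## 0. INTRODUCTION

Two duality theorems for vector programs are stated in [1]. The nondifferentiable one (Theorem 2.5 there) follows from a standard separation. The quasidifferentiable one (Theorem 3.6 there) lies deeper and is the subject of this note. Its proof in [1] takes Fritz John multipliers from Glover's work on a generalized Farkas lemma ([2]; see also [3]) and then excludes a vanishing objective multiplier. We know of no other proof in this generality. The related multiplier rules in [4], [5] and [6] assume, respectively, Fréchet differentiable data, locally Lipschitz data, and smooth data in finite dimension.

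Here the order of the argument is changed: we scalarize first and differentiate afterwards. The pseudoconcavity hypothesis already makes the image of the program convex, once the ordering cone is subtracted. The separation that gives nondifferentiable duality therefore yields two of the three multipliers, with the objective multiplier nonzero from the start. The same separation, applied to a scalar linearized program, yields the third. No Farkas lemma or Fritz John theorem is needed. The only theorems of functional analysis that we quote are the Hahn–Banach separation theorem and the uniform boundedness principle.

The individual devices are known. Alternative theorems and convexity of the image for maps with quasiconvex scalarizations are due to Jeyakumar, Oettli and Natividad [7] and Tanaka [8]; see also [9]. The connectedness argument we use for this is familiar from minimax theory. The series in Step 4 below is Banach's open mapping iteration, in the convex form of Ursescu [10] and Robinson [11], and its use for multipliers follows Zowe and Kurcyusz [4]. The cases we need are proved in full. Our contribution is the arrangement of the proof, together with the corrections.

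Section 1 contains the separation argument, and Section 2 records that it gives nondifferentiable duality. Strict duality is proved in Section 3. Section 4 shows that the printed statement is false and that both corrections are needed. No other hypothesis of [1] is changed.

## 1. NOTATION AND PRELIMINARIES

**1.1.** All spaces are real and locally convex. For a closed convex cone $P$, let $P^*$ be the cone of continuous linear functionals that are nonnegative on $P$. Its nonzero elements are positive on $\operatorname{int}P$, and separation gives

$$y\in P\iff \ell(y)\ge 0\quad\forall \ell\in P^*.\tag{1.1.1}$$

A space is *barrelled* if every closed convex absorbing set is a neighbourhood of $0$. All Banach and Fréchet spaces are barrelled.

The letters $W_+\subset W$, $Y_+\subset Y$ and $T\subset Z$ stand for closed convex cones, the first two with nonempty interior.

**1.2.** We use the differentiability notions of [1]. Let $X_0\subset X$ be open, $a\in X_0$ and $h:X_0\to Z$. The *directional derivative* $h'(a,d)$ is the weak limit of $(h(a+\lambda d)-h(a))/\lambda$ as $\lambda\downarrow0$.

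The map $h$ is *arc-wise directionally differentiable* at $a$ if, for each $d$, the same limit results when $\lambda d$ is replaced by any continuous arc $\omega(\lambda)$ with $\omega(0)=0$ and $\omega'(0)=d$.

It is *$T^*$-quasidifferentiable* at $a$ if $h'(a,\cdot)$ exists and each $t\in T^*$ admits a nonempty weak\* closed convex set $\partial^\sim(th)(a)\subset X'$ with

$$th'(a,d)=\inf\{v(d)\mid v\in\partial^\sim(th)(a)\}\quad\forall d\in X.\tag{1.2.1}$$

The word *continuously* is added when these sets are weak\* compact.

**1.3.** A real function $k$ is *directionally pseudoconcave* on an open convex set $X_0$ if it is directionally differentiable there and

$$k(x)>k(a)\ \Rightarrow\ k'(a,x-a)>0\qquad\forall a,x\in X_0.$$

Having finite one-sided derivatives, such a function is continuous on every segment of $X_0$.

**1.4.** A *supremum* of the program $f(x)\to\sup$, $x\in V$, is a point $w\in\overline{f(V)}$ such that $f(x)-w\notin\operatorname{int}W_+$ for all $x\in V$. A point $x\in V$ is *optimal* if $f(x)$ is a supremum. For minimization, infima and optimal points are defined with $-W_+$ in place of $W_+$.

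**1.5. Proposition.** Let $K_1\subset E_1$ and $K_2\subset E_2$ be closed convex cones with $\operatorname{int}K_1\ne\emptyset$, and let $u_i:D\to E_i$ be maps on a set $D$. Suppose that

$$U=(u_1,u_2)(D)-(K_1\times K_2)$$

is convex and has an interior point of the form $(e,0)$. If no $x\in D$ satisfies both $u_1(x)\in\operatorname{int}K_1$ and $u_2(x)\in K_2$, then there are $\mu\in K_1^*\setminus\{0\}$ and $\nu\in K_2^*$ with $\mu u_1+\nu u_2\le0$ on $D$.

*Proof.* The set $U$ misses $\operatorname{int}K_1\times\{0\}$, whose closure contains the origin. Hence $0\notin\operatorname{int}U$. Some continuous linear functional $(\mu,\nu)$ is thus negative on $\operatorname{int}U$, and therefore nonpositive on $U$. Since $U$ contains a translate of $-(K_1\times K_2)$, we have $\mu\in K_1^*$ and $\nu\in K_2^*$. Finally $\mu(e)<0$, so $\mu\neq0$. ∎

## 2. NONDIFFERENTIABLE DUALITY

**2.1.** Let $f:X_0\to W$, $g:X_0\to Y$ and $W_0\subset W$. Let $\tilde W_+\subset\tilde W$ be a closed convex cone with nonempty interior, and let $\varphi:X_0\times W_0\to\tilde W$ satisfy

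$$f(x)-w\in\operatorname{int}W_+\iff\varphi(x,w)\in\operatorname{int}\tilde W_+.\tag{2.1.1}$$

The primal and dual programs are

$$f(x)\to\sup,\qquad x\in X_0,\quad g(x)\in Y_+,\tag{P}$$

$$w\to\inf,\qquad \mu\varphi(\cdot,w)+\eta g\le0\ \text{ on }X_0,\tag{D}$$

where $w\in W_0$, $\mu\in\tilde W_+^*\setminus\{0\}$ and $\eta\in Y_+^*$. The next result is [1, Theorem 2.5], with essentially the usual proof.

**2.2. Theorem (Partially Strong Duality).** Let $X_0$ be convex, let $g$ and all $\varphi(\cdot,w)$ be concave with respect to their cones, and let $g(x_0)\in\operatorname{int}Y_+$ for some $x_0\in X_0$. Then every supremum $w^*\in W_0$ of (P) is an attained infimum of (D).

*Proof.* Apply 1.5 to $\varphi(\cdot,w^*)$ and $g$ on $X_0$. Concavity makes $U$ convex, and $(\varphi(x_0,w^*)-e,0)\in\operatorname{int}U$ for $e\in\operatorname{int}\tilde W_+$. The remaining hypothesis follows from (2.1.1). So $w^*$ is a feasible value of (D).

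Suppose a feasible $(w,\mu,\eta)$ had $w^*-w\in\operatorname{int}W_+$. By 1.4, some feasible $x$ of (P) would have $f(x)-w\in\operatorname{int}W_+$. Then $\mu\varphi(x,w)+\eta g(x)>0$, a contradiction. ∎

## 3. QUASIDIFFERENTIABLE DUALITY

**3.1.** From now on $X_0$ is open and convex, and a further map $h:X_0\to Z$ is given. The primal program is

$$f(x)\to\sup,\qquad x\in X_0,\quad g(x)\in Y_+,\quad h(x)\in T.\tag{$\mathcal P$}$$

The function $\varphi:X_0\times W_0\to W$ is required to satisfy

$$f(x)-w\in\operatorname{int}W_+\iff\varphi(x,w)\in\operatorname{int}W_+,\tag{3.1.1}$$

$$f(x)=w\iff\varphi(x,w)=0.\tag{3.1.2}$$

**3.2.** Put $\Lambda=(W_+^*\setminus\{0\})\times Y_+^*\times T^*$. The *Lagrangians* are the functions

$$k=\mu\varphi(\cdot,w)+\eta g+\tau h,\qquad w\in W_0,\quad(\mu,\eta,\tau)\in\Lambda.$$

For quasidifferentiable $\varphi(\cdot,w)$, $g$ and $h$, the dual program of [1] is

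$$\left.\begin{array}{l}w\to\inf\\ \mu\varphi(x,w)+\eta g(x)+\tau h(x)\le0\\ 0\in\partial^\sim(\mu\varphi)(x,w)+\partial^\sim(\eta g)(x)+\partial^\sim(\tau h)(x)\\ x\in X_0,\quad w\in W_0,\quad(\mu,\eta,\tau)\in\Lambda.\end{array}\right\}\tag{$\mathcal D$}$$

**3.3. Theorem (Weak Duality).** Let the Lagrangians be directionally pseudoconcave on $X_0$. If $x'$ is feasible for $(\mathcal P)$ and $(x,w,\mu,\eta,\tau)$ is feasible for $(\mathcal D)$, then $f(x')-w\notin\operatorname{int}W_+$.

*Proof* (as in [1]). By (1.2.1), the inclusion in $(\mathcal D)$ gives $k'(x,\cdot)\le0$. Hence $\mu\varphi(x',w)\le k(x')\le k(x)\le0$, and (3.1.1) applies. ∎

**3.4.** The map $h$ is *locally solvable* at a feasible point $a$ if, for each $d$ with $h(a)+h'(a,d)\in T$, the constraint $h(x)\in T$ has solutions $x=a+\lambda d+o(\lambda)$ for all small $\lambda>0$.

**3.5. Theorem (Strict Duality).** Let $X$ be a Banach space and $Z$ a barrelled space. Let $x^*$ be optimal for $(\mathcal P)$, with $w^*=f(x^*)\in W_0$. Assume that

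(a) $\varphi(\cdot,w^*)$, $g$ and $h$ are continuously $W_+^*$-, $Y_+^*$- and $T^*$-quasidifferentiable at $x^*$;

(b) the Lagrangians are directionally pseudoconcave on $X_0$;

(c) $h$ is affine, or $\varphi(\cdot,w^*)$ and $g$ are arc-wise directionally differentiable at $x^*$;

(d) $h$ is locally solvable at $x^*$, and

$$h'(x^*,X)+R_+h(x^*)-T=Z;\tag{3.5.1}$$

(e) some $x_0\in X_0$ has $g(x_0)\in\operatorname{int}Y_+$ and $h(x_0)\in T$.

Then $(x^*,w^*,\mu^*,\eta^*,\tau^*)$ is optimal for $(\mathcal D)$ for some $(\mu^*,\eta^*,\tau^*)\in\Lambda$.

*Proof.* Write $\varphi$ for $\varphi(\cdot,w^*)$, and put $G=(\varphi,g,h)$ and $P=W_+\times Y_+\times T$.

*Step 1. The set $G(X_0)-P$ is convex.* Optimality of $x^*$ gives $0\notin\operatorname{int}W_+$, so $\Lambda$ has an element $\ell_0$. By 1.1, $\Lambda$ is convex and contains $P^*+\varepsilon\ell_0$ for every $\varepsilon>0$. By (1.1.1), at each point outside $P$ some $\ell\in\Lambda$ is therefore negative.

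If the claim fails, there are distinct $a,b\in X_0$ and a point $z\in[G(a),G(b)]$ outside $G(X_0)-P$. Each $x\in[a,b]$ then admits an $\ell\in\Lambda$ with $\ell G(x)<\ell(z)$. Let $O_+$ consist of those $x$ for which $\ell$ can be chosen with $\ell G(a)\ge\ell G(b)$, and define $O_-$ with $\le$ instead. These sets are open in $[a,b]$ by 1.3. They cover $[a,b]$, and $b\in O_+$, $a\in O_-$. So they have a common point $x$. A suitable convex combination $\ell$ of its two functionals gives a Lagrangian $k=\ell G$ with

$$k(x)<\ell(z)=k(a)=k(b).$$

Take a nondegenerate closed segment $J\subset[a,b]$ on which $k<k(a)$, and let $y$ maximize $k$ on $J$. By (b), both $k'(y,a-y)$ and $k'(y,b-y)$ are positive. One of these directions points into $J$, a contradiction.

*Step 2. The multipliers $\mu^*$ and $\eta^*$.* Apply 1.5 to $\varphi$ and $g$ on $C=\{x\in X_0\mid h(x)\in T\}$. Here

$$U=\{(w,y)\mid(w,y,0)\in G(X_0)-P\}$$

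is convex by Step 1. By (e), $(\varphi(x_0)-e,0)\in\operatorname{int}U$ for $e\in\operatorname{int}W_+$. The remaining hypothesis is the optimality of $x^*$, by (3.1.1). We obtain $\mu^*\in W_+^*\setminus\{0\}$ and $\eta^*\in Y_+^*$ with

$$\psi:=\mu^*\varphi+\eta^*g\le0\quad\text{on }C.$$

By (3.1.2), $\psi(x^*)=\eta^*g(x^*)\ge0$. Hence $\psi(x^*)=0$.

*Step 3. Linearization.* Put $p(d)=\psi'(x^*,d)$ and $L(d)=h(x^*)+h'(x^*,d)$. By (1.2.1) and (1.1.1), $p$ is concave and $L$ is concave with respect to $T$. We claim that

$$L(d)\in T\ \Rightarrow\ p(d)\le0.\tag{3.5.2}$$

Let $L(d)\in T$. If $h$ is affine, then $h(x^*+\lambda d)=(1-\lambda)h(x^*)+\lambda L(d)\in T$ for small $\lambda>0$, and the claim follows from Step 2. Otherwise, local solvability gives $d_n\to d$ with $x^*+d_n/n\in C$ for large $n$. Interpolate linearly between the values $\delta(1/n)=d_n$, and put $\delta(0)=d$. Applying (c) to the arc $\lambda\delta(\lambda)$ gives $p(d)=\lim n\psi(x^*+d_n/n)\le0$.

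*Step 4. If $B$ is the closed unit ball of $X$, then $A=L(B)-T$ is a neighbourhood of $0$.* The set $A$ is convex. By (3.5.1), any $z\in Z$ equals $h'(x^*,d)+sh(x^*)-q$ with $s\ge0$ and $q\in T$. For small $\varepsilon>0$,

$$L(\varepsilon d)-\varepsilon z=(1-\varepsilon s)h(x^*)+\varepsilon q\in T,$$

so $A$ is absorbing. As $Z$ is barrelled, $\bar A$ is a neighbourhood of $0$, whence $\bar A\subset A+\frac12\bar A$.

Given $z\in\frac12\bar A$, we can thus choose successively $d_i\in B$ and $z_i\in L(d_i)-T$ with

$$z-\sum_{i=1}^n2^{-i}z_i\in2^{-n-1}\bar A\qquad\forall n.$$

Put $d=\sum_{i\ge1}2^{-i}d_i\in B$. Let $t\in T^*$ and $v\in\partial^\sim(th)(x^*)$. By (1.2.1), $t(z_i)\le th(x^*)+v(d_i)$, and $t\le th(x^*)+\|v\|$ on $\bar A$. Letting $n\to\infty$ gives $t(z)\le th(x^*)+v(d)$. Taking the infimum over $v$, we get $t(z)\le tL(d)$. By (1.1.1), $z\in L(d)-T$. Hence $\frac12\bar A\subset A$.

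*Step 5. The multiplier $\tau^*$.* Weak\* compact subsets of $X'$ are norm bounded, so $p\ge-c$ on $B$ for some $c$. The convex set $(p,L)(B)-(R_+\times T)$ therefore contains $(-\infty,-c]\times A$. By Step 4 and (3.5.2), Proposition 1.5 applies to $p$ and $L$ on $B$. After division by the first multiplier, it gives $\tau^*\in T^*$ with

$$p(d)+\tau^*h(x^*)+\tau^*h'(x^*,d)\le0\qquad\forall d\in B.$$

Taking $d=0$ shows that $\tau^*h(x^*)=0$. So $k=\psi+\tau^*h$ satisfies $k(x^*)=0$ and, by homogeneity, $k'(x^*,\cdot)\le0$ on $X$.

The set

$$S=\partial^\sim(\mu^*\varphi)(x^*)+\partial^\sim(\eta^*g)(x^*)+\partial^\sim(\tau^*h)(x^*)$$

is convex and weak\* compact, and $\inf_{v\in S}v(d)=k'(x^*,d)\le0$ for every $d$. No $d\in X$ separates it strictly from $0$, so $0\in S$. Thus $(x^*,w^*,\mu^*,\eta^*,\tau^*)$ is feasible for $(\mathcal D)$. It is optimal by Theorem 3.3 with $x'=x^*$. ∎

**3.6. Remark.** To exclude $\mu^*=0$, the proof in [1] uses pseudoconcavity of $\eta^*g+\tau^*h$, although the hypothesis is stated only for $\mu\neq0$. The proof above uses the hypothesis as stated. It also differentiates only the scalar function $\psi$ in Step 3, so the weak limits of 1.2 suffice. Linearizing the vector objective would need further justification, since weak convergence to a point of $\operatorname{int}W_+$ does not force a sequence to enter $\operatorname{int}W_+$.

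## 4. NECESSITY OF THE CORRECTIONS

**4.1.** In [1, Theorem 3.6] the space $Z$ is only assumed locally convex, and (3.5.1) is printed with $+T$. Since $h(x^*)\in T$, the printed condition amounts to

$$h'(x^*,X)+T=Z.\tag{4.1.1}$$

In both examples below we take

$$X_0=X,\quad W=W_0=Y=R,\quad W_+=Y_+=R_+,\quad\varphi(x,w)=f(x)-w,\quad g\equiv1,\quad x^*=0.$$

The function $f$ is continuous and linear, and $h$ is continuous, concave and positively homogeneous. Consequently $h'(0,\cdot)=h$, the map $h$ is locally solvable at $0$, and (a), (b), (c) and (e) hold.

**4.2. Example (the sign).** Let $X=R^2$, $Z=R$, $T=R_+$ and

$$f(x)=x_2,\qquad h(x)=x_1-\sqrt{x_1^2+x_2^2}.$$

The feasible set is the ray $x_1\ge0$, $x_2=0$, so $0$ is optimal. Condition (4.1.1) holds because $h(X)=(-\infty,0]$. At $x=0$ the sum of quasidifferentials in $(\mathcal D)$ is the disc with centre $(\tau,\mu)$ and radius $\tau$. It misses the origin whenever $\mu>0$. So the theorem fails with the printed sign, even in finite dimension.

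**4.3. Example (the space $Z$).** Let $X=\ell^2$, and let $Z$ be the same vector space with the supremum norm. Take $T=\{0\}$, $h(x)=x$ and $f(x)=\sum x_n/n$. Both (3.5.1) and (4.1.1) hold, and $0$ is the only feasible point. Dual feasibility requires $\mu f+\tau=0$ with $\mu>0$ and $\tau\in Z'$. This is impossible, since $f$ is unbounded on the unit vectors $(1,\dots,1,0,\dots)$ of $Z$.

**4.4. Remark.** If $h'(x^*,\cdot)$ is linear or $T$ is a subspace, then (4.1.1) implies (3.5.1), so Theorem 3.5 covers the printed sign in these cases. If $\operatorname{int}T\neq\emptyset$, barrelledness can be dropped: the absorbing set $A$ of Step 4 contains some $q\in\operatorname{int}T$, and hence the neighbourhood $q-T$ of $0$. Neither correction affects the application to fractional programs in [1, 4.4.5], where $Z$ is finite dimensional and $T=\{0\}$.
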